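\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{LA}{Lemma}
\renewcommand{\theLA}{A.\arabic{LA}}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\LL}{\mathcal L}

\begin{document}
\title[Larger dividends with the same time of bankruptcy]{Larger dividends with the same time of bankruptcy: efficient barrier policies of an insurance company with positive transaction cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks when an insurer can pay larger expected discounted dividends without changing its time of bankruptcy in any scenario. The setting is the diffusion model with non-cheap proportional reinsurance. Among barrier policies with a positive Lipschitz retention function, exactly one for each barrier cannot be improved in this way, and its retention is a universal function of the distance to the barrier. The solvency policy of Liang and Yao raises the barrier and leaves the retention in place. We show that it can be improved, even with the same dividend dates, if and only if its barrier exceeds an explicit threshold. Up to that threshold no policy pays more without raising the probability of bankruptcy at some horizon. For a fixed initial reserve and a barrier tending to infinity, we also find the exact exponential rates of two values: the best one with the same time of bankruptcy, and the best one with no larger probability of bankruptcy at any horizon. The second rate jumps when the reinsurer's loading reaches twice that of the insurer.
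\end{abstract}
\maketitle

\section{Introduction}

In this paper we study a large insurance company which pays dividends and buys proportional reinsurance at a loading $\lambda$ above its own loading $\mu$. Taksar and Zhou \cite{TZ} (1998) found the policy that maximizes its expected discounted dividends. It consists of a retention function $A^*$ and a dividend barrier $b_0$, and it may go bankrupt too soon to be acceptable. Following Paulsen \cite{Pa} (2003) and He, Hou and Liang \cite{HHL} (2008), Liang and Yao \cite{LY} (2010) forbid dividends below a level $b$. They find the best remaining policy $\pi_b^*$ and raise $b$ until the probability of bankruptcy before a horizon $T$, starting from $b$, is at most $\varepsilon$. They present the outcome as the best equilibrium between profit and solvency. They also point out that the positive transaction cost $\lambda-\mu$ is what makes the problem real, since for $\lambda=\mu$ the optimal company never fails.

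The policy holders, however, are concerned with the time of bankruptcy, and the level $b$ is only a means of controlling it. This suggests a question. \emph{Could the shareholders receive more than under $\pi_b^*$ while the company goes bankrupt at exactly the same time, whatever the claims turn out to be?} Such an improvement would not depend on $\varepsilon$, on $T$, or on how the risk of bankruptcy is measured.

Earlier work weighs dividends against a single number attached to the time of bankruptcy. This number is a ruin probability in Hipp \cite{Hi} (2003), Bai, Hunting and Paulsen \cite{BHP} (2012) and Grandits \cite{Gr} (2015). It is a discounted lifetime in Thonhauser and Albrecher \cite{TA} (2007) and Hern\'andez, Junca and Moreno-Franco \cite{HJM} (2016). It is a discounted terminal value or penalty, in models with reinsurance, in Taksar \cite{Ta} (2000), Liang and Young \cite{LYo} (2012) and Yao, Yang and Wang \cite{YYW} (2016). The last three papers are the closest to ours. A policy that is optimal for some terminal value plainly cannot be improved with its time of bankruptcy held fixed. Our first result is the converse for barrier policies.

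Constraints on a whole distribution appear in Colaneri, Eisenberg and Salterini \cite{CES} (2022) and Acciaio et al.\ \cite{AGMP} (2026), but they concern the terminal surplus. Avanzi, Wong and Zhu \cite{AWZ} (2026) improve both shareholder value and mean survival time by changing the liquidation rules, which we keep fixed. The idea of calling a strategy inefficient when its distribution can be produced more cheaply is due to Dybvig \cite{Dy} (1988), in portfolio theory. We know of no earlier work on dividends in which the time of bankruptcy is prescribed as a random variable, or is constrained at all horizons at once.

We classify the barrier policies, with positive Lipschitz retention, that cannot be improved. It follows that for $\lambda\le2\mu$ every $\pi_b^*$ with $b>b_0$ can be improved. For $\lambda\ge\mu+\sqrt{\mu^2+2c\sigma^2}$, where $c$ is the discount rate and $\sigma$ the volatility, none can. In between there is an explicit critical barrier. We then determine the size of the loss, on the exponential scale, as $b\to\infty$.

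Section 2 sets up the model. Section 3 states the main results and explains their economic meaning. Section 4 constructs the improving policies, and Section 5 gives numerical examples. Section 6 lists lemmas on the time and probability of bankruptcy. The main results are proved in Section 7 and the lemmas in Section 8. The appendix solves the HJB equations that we use.

\section{Mathematical model of the insurance company}

Let $W$ be a standard Brownian motion on a filtered space $(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$ satisfying the usual conditions. We allow randomized policies by assuming that $\mathcal F_0$ carries a uniform random variable. This is used only for the lower bound in the middle case of \eqref{rate2}. Fix $\sigma,c>0$ and $\lambda>\mu>0$, and put $\delta=\lambda-\mu$ and $S_t=\lambda t+\sigma W_t$.

A \emph{policy} $\pi=(a,L)$ consists of a progressively measurable retention $a_t\in[0,1]$ and an adapted, nondecreasing, right-continuous dividend process $L$ with $L_{0-}=0$. The reserve is
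\begin{equation}\label{dyn}
dR_t=(\mu-(1-a_t)\lambda)\,dt+\sigma a_t\,dW_t-dL_t=a_t\,dS_t-\delta\,dt-dL_t ,
\end{equation}
with $R_{0-}=x>0$. No payment may exceed the current reserve. The processes $R$ and $L$ are stopped at the time of bankruptcy $\tau^\pi=\inf\{t:R_t=0\}$, and
\[
J(x,\pi)=\EE\int_{[0,\tau^\pi]}e^{-ct}\,dL_t .
\]
We write $\tau'\succeq\tau$ if $\PP[\tau'\le T]\le\PP[\tau\le T]$ for every $T$. A policy $\pi$ is \emph{efficient} at $x$ if there is no $\pi'$ with $\tau^{\pi'}\succeq\tau^\pi$ and $J(x,\pi')>J(x,\pi)$.

A \emph{barrier policy} $[A,b]$ is given by $b>0$ and a Lipschitz function $A:[0,b]\to(0,1]$. For $0<x\le b$, its reserve $Y$ and its dividends $K$ solve the reflected equation
\begin{equation}\label{refl}
dY_t=A(Y_t)\,dS_t-\delta\,dt-dK_t,\qquad Y_t\le b,\qquad 1_{\{Y_t<b\}}\,dK_t=0 .
\end{equation}
Its time of bankruptcy is finite a.s.

We write $\LL^a h=\frac12\sigma^2a^2h''+(\lambda a-\delta)h'$ and use the constants
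\begin{gather*}
\alpha=\frac{\lambda^2}{2\sigma^2},\qquad r=\frac{2\delta}{\sigma^2},\qquad \gamma=\frac{c}{c+\alpha},\qquad
\bar\lambda=\mu+\sqrt{\mu^2+2c\sigma^2},\\
\zeta=\frac{\bar\lambda-2\mu}{\sigma^2}=\frac{2c}{\bar\lambda},\qquad
q_0=\frac{\lambda(\lambda-2\mu)}{2\sigma^2}=\frac{\delta^2-\mu^2}{2\sigma^2}=\frac{\lambda\delta}{\sigma^2}-\alpha .
\end{gather*}
Thus $\frac12\sigma^2\zeta^2+\mu\zeta=c$, and $q_0<c$ exactly when $\lambda<\bar\lambda$. Put $\Delta=\infty$ if $\lambda\ge\bar\lambda$, and otherwise
\begin{equation}\label{Delta}
\Delta=\frac{\sigma^2}{2(\bar\lambda-\mu)}\,
\log\frac{\bar\lambda(\bar\lambda+\lambda-2\mu)}{(\bar\lambda-2\mu)(\bar\lambda-\lambda)} .
\end{equation}
Define a continuous function $B$ on $[0,\infty)$ by
\begin{equation}\label{B}
B(u)=1\ \ (u\le\Delta),\qquad B'(u)=\frac{r}{B(u)}-\frac{2(\alpha+c)}{\lambda}\ \ (u>\Delta).
\end{equation}
Beyond $\Delta$ it decreases strictly to a positive limit.

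As the appendix recalls, the unconstrained optimal policy has a barrier $b_0$ and retention $A^*(y)=B((b_0-y)^+)$. We denote its value by $f(x)$. The policy of Liang and Yao with dividend level $b\ge b_0$ is $\pi_b^*=[A^*,b]$. We denote its time of bankruptcy, starting from $x$, by $\tau_b$, and its value by $g(x,b)$. We compare $g$ with
\begin{align*}
V_1(x,b)&=\sup\{J(x,\pi):\ \tau^\pi=\tau_b\ \text{a.s.}\},\\
V_2(x,b)&=\sup\{J(x,\pi):\ \tau^\pi\succeq\tau_b\}.
\end{align*}
Clearly $g\le V_1\le V_2\le f$.

\section{Main Results}

\begin{theorem}\label{T1}
Let $[A,b]$ be a barrier policy started at $x\in(0,b]$, with time of bankruptcy $\tau$. The following are equivalent.
\begin{itemize}
\item[(i)] No policy with $\tau^\pi=\tau$ a.s.\ has a larger value.
\item[(ii)] No policy for which $\tau^\pi$ has the law of $\tau$ has a larger value.
\item[(iii)] $A(y)=B(b-y)$ for all $y\in[0,b]$.
\end{itemize}
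Moreover, $[A,b]$ is efficient at $x$ if and only if (iii) holds and $b\ge b_0$.
\end{theorem}

\begin{theorem}\label{T2}
Let $b\ge b_0$ and $0<x\le b$, and put
\[
b_1=\max\{b_0,\Delta\}=
\begin{cases}
b_0,&\mu<\lambda\le2\mu,\\
\Delta\in(b_0,\infty),&2\mu<\lambda<\bar\lambda,\\
\infty,&\lambda\ge\bar\lambda .
\end{cases}
\]
(i) If $b\le b_1$, then $\pi_b^*$ is efficient, so $g(x,b)=V_1(x,b)=V_2(x,b)$.

\noindent(ii) If $b>b_1$, let $Y$ and $K$ be the reserve and dividends of $\pi_b^*$. There is a policy $\pi=(a,L)$ with $J(x,\pi)>g(x,b)$ such that, almost surely,
\begin{equation}\label{same}
\tau^\pi=\tau_b,\qquad R\le Y,\qquad \tfrac12\,dK\le dL\le\tfrac32\,dK .
\end{equation}
\end{theorem}

\begin{theorem}\label{T3}
Fix $x>0$ and let $b\to\infty$. Then $-b^{-1}\log g(x,b)\to\zeta$, while
\begin{align}
-\frac1b\log V_1(x,b)&\longrightarrow\min\{\zeta,r\},\label{rate1}\\
-\frac1b\log V_2(x,b)&\longrightarrow
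\begin{cases}
0,&\mu<\lambda<2\mu,\\[2pt]
\gamma r=\dfrac{4c(\lambda-\mu)}{\lambda^2+2c\sigma^2},&2\mu\le\lambda<\bar\lambda,\\[8pt]
\zeta,&\lambda\ge\bar\lambda .
\end{cases}\label{rate2}
\end{align}
If $\lambda<2\mu$, a single policy with positive value satisfies $\tau^\pi\succeq\tau_b$ for all $b\ge\max\{b_0,x\}$.
\end{theorem}

These results have the following economic meaning.

(1) A company that raises its barrier from $b_0$ to $b$ should move its whole retention schedule up by $b-b_0$, and extend it downward by \eqref{B}. With any other positive Lipschitz schedule it gives up dividends that do nothing for the policy holders.

(2) The policy in \eqref{same} pays dividends on the same dates as $\pi_b^*$ and fails on the same date. Any conditional probability of bankruptcy, computed at any dividend date, is therefore the same for both. The policy sometimes pays when its own reserve is slightly below $b$. So it does not contradict the optimality of $\pi_b^*$, proved in \cite{LY}, among policies that pay nothing below $b$.

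(3) The solvency barrier of \cite{LY} tends to infinity as $\varepsilon\to0$, which is the regime of Theorem \ref{T3}. Since $r<\zeta$ means $2\lambda<\bar\lambda$, the ratio $V_1/g$ grows exponentially exactly when $2\lambda<\bar\lambda$. As a function of $\lambda$, the rate $\gamma r$ increases strictly up to its maximum $\zeta$ at $\bar\lambda$. Hence $V_2/g$ grows exponentially exactly when $\lambda<\bar\lambda$.

(4) The rate \eqref{rate2} jumps at $\lambda=2\mu$. Below that price the company earns money by using reinsurance to slow its reserve down. At that price and above, it can only use reinsurance to move the risk of bankruptcy from one horizon to another.

\section{Analysis of the marginal value of the reserve}

Fix a barrier policy $[A,b]$, with reserve $Y$, dividends $K$ and time of bankruptcy $\tau$. For a function $z$ on $[0,b]$ put
\[
\Gamma_z=\lambda z+\sigma^2Az' .
\]
Suppose that $z$ is $C^1$ and piecewise $C^2$, with $z'(b)=0$. Suppose also that $dH=\theta\,dS+dN$ with $N$ of finite variation. By It\^o's formula, for any constant $c'$, on $[0,\tau]$ and up to a local martingale,
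\begin{equation}\label{ito}
d\big(e^{-c't}z(Y)H\big)=e^{-c't}\Big\{\big[\theta\,\Gamma_z(Y)+H\,(\LL^Az-c'z)(Y)\big]dt+z(Y)\,dN\Big\}.
\end{equation}
For $c'>0$ let $z_{c'}$ solve
\[
\LL^Az_{c'}=c'z_{c'},\qquad z_{c'}(b)=1,\qquad z_{c'}'(b)=0 .
\]
Then $z_{c'}'<0$ on $[0,b)$, so $z_{c'}\ge1$. Moreover $z_{c'}$ depends continuously on $c'$ in $C^1[0,b]$. Write $\Gamma=\Gamma_{z_c}$. One may read $z_c$ as the value of a unit of reserve when $\tau$ is held fixed, and $\Gamma$ as the gain from a unit of retention.

\begin{theorem}\label{T4}
Let $0<x\le b$. Unless
\begin{equation}\label{KKT}
\Gamma\ge0\quad\text{and}\quad(1-A)\Gamma=0\quad\text{on }[0,b],
\end{equation}
some policy with $\tau^\pi=\tau$ a.s.\ has a larger value than $[A,b]$. If $\Gamma<0$ somewhere, this policy can be chosen with $R\le Y$ and $\frac12dK\le dL\le\frac32dK$.
\end{theorem}

\begin{proof}
We may assume $x=b$. Indeed, $Y$ reaches $b$ before $0$ with positive probability, and we can follow $[A,b]$ until then. If \eqref{KKT} fails, there is an interval $[y_1,y_2]\subset(0,b)$, with $y_1<y_2$, on which either
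\[
(-)\quad\Gamma<0,\qquad\text{or}\qquad(+)\quad\Gamma>0\ \text{ and }\ A<1 .
\]
We use case $(-)$ whenever $\Gamma<0$ somewhere. Let $\vartheta<\tau$ be the first time that $Y=y_1$.

\emph{Step 1: a side account that is empty from time $\vartheta$ on.} Put $\mathcal Qh=\frac12\sigma^2A^2h''-\delta h'$ and
\[
h_0(y)=\int_{y_1}^y\exp\Big(\int_{y_1}^s\frac{r\,du}{A(u)^2}\Big)ds ,
\]
so that $\mathcal Qh_0=0$. Choose a nondecreasing $h\in C^2[y_1,b]$ which is a positive multiple of $h_0$ near $y_1$ and equals $1$ on $[y_2,b]$. Then $\omega=-\mathcal Qh/h$ vanishes near $y_1$, and both $\omega$ and $h/h_0$ are bounded. Put $N_t=\min\{K_{t\wedge1\wedge\vartheta},1\}$, and note that $\EE N_1>0$. For $t\le\vartheta$ put
\[
M_t=\int_0^t\exp\Big(\int_s^t\omega(Y_u)\,du\Big)dN_s,\quad
H_t=M_th(Y_t),\quad\theta_t=M_t\,(Ah')(Y_t),
\]
and let $H=\theta=0$ after $\vartheta$. Since $h(y_1)=0$, $h(b)=1$ and $h'(b)=0$, It\^o's formula gives
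\[
dH=\theta\,dS+dN .
\]
The processes $H$ and $\theta$ are nonnegative and bounded on each interval $[0,n]$. Also $\theta$ vanishes unless $Y\in[y_1,y_2]$. By \eqref{ito}, for $n\ge1$,
\begin{equation}\label{acct}
e^{-c'n}\,\EE\big[z_{c'}(Y_n)H_n\big]=\EE\int_0^ne^{-c't}\big\{\theta_t\Gamma_{z_{c'}}(Y_t)\,dt+dN_t\big\}.
\end{equation}

\emph{Step 2: case $(+)$.} Choose $c'>c$ such that $\Gamma_{z_{c'}}>0$ on $[y_1,y_2]$. Then \eqref{acct} gives $z_{c'}(0)\,\EE H_n\ge e^{c'(n-1)}\EE N_1$. So we can fix $n$ with $e^{-cn}\EE H_n>1$. For small $\eta>0$,
\[
a_t=A(Y_t)+\eta\theta_t1_{\{t\le n\}},\qquad L_t=K_t-\eta N_t+\eta H_n1_{\{t\ge n\}}
\]
is a policy, because $A<1$ on $[y_1,y_2]$. Its reserve is $Y_t+\eta H_t1_{\{t<n\}}$, which first vanishes at $\tau$. Its value exceeds that of $[A,b]$ by at least $\eta(e^{-cn}\EE H_n-1)>0$.

\emph{Step 3: case $(-)$.} Now the account is a debt, which we repay out of dividends after time $n$. Choose $c'\in(0,c)$ such that $\Gamma_{z_{c'}}<0$ on $[y_1,y_2]$. Then \eqref{acct} gives $\EE H_n\le e^{c'n}$. Let $m=H_n/h_0(Y_n)$ on $\{n<\vartheta\}$ and $m=0$ otherwise. This random variable is bounded. Put $\tilde H_t=H_t$ for $t\le n$ and $\tilde H_t=m\,h_0(Y_{t\wedge\vartheta})$ for $t\ge n$. Since $\mathcal Qh_0=0$,
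\[
d\tilde H=\tilde\theta\,dS+dN-d\tilde N,\qquad d\tilde N=m\,h_0'(b)1_{\{n<t\le\vartheta\}}\,dK .
\]
Here $\tilde H$ and $\tilde\theta$ are nonnegative and bounded on $[0,\infty)$, and they vanish after $\vartheta$.

Let $j$ solve $\LL^Aj=cj$ with $j(y_1)=0$ and $j'(b)=1$. It is the value of the dividends $K$ up to $\vartheta$, and $j/h_0$ is bounded. By the Markov property,
\[
\EE\int_0^\infty e^{-ct}d\tilde N_t=h_0'(b)e^{-cn}\,\EE[m\,j(Y_n);\,n<\vartheta]\le Ce^{-cn}\EE H_n\le Ce^{-(c-c')n},
\]
with $C$ independent of $n$. Fix $n$ so large that this is less than $e^{-c}\EE N_1$, and put
\[
a=A(Y)-\eta\tilde\theta,\qquad L=K+\eta(N-\tilde N).
\]
For small $\eta>0$ we have $a\in[0,1]$, $\frac12dK\le dL\le\frac32dK$ and $\eta\tilde H<y_1$. The reserve $Y-\eta\tilde H$ is then positive up to $\vartheta$ and equal to $Y$ afterwards, so $\tau^\pi=\tau$. The gain is $\eta\,\EE\int e^{-ct}(dN-d\tilde N)>0$.
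\end{proof}

\section{Numerical analysis}

The numbers below are evaluations of closed formulas.

\begin{example}
Take $\mu=2$, $\sigma^2=50$ and $c=0.05$, as in \cite[Section 5]{LY}. Then $\bar\lambda=5$ and $\zeta=1/50$. For $\lambda\ge4$ we have $b_0=\frac{25}3\log25\approx26.82$. The main results give the following table.
\[
\begin{array}{l|ccccc}
\lambda&2.25&3&4&4.5&6\\\hline
\text{threshold }b_1&b_0&b_0&b_0&33.39&\infty\\
\text{rate of }g&1/50&1/50&1/50&1/50&1/50\\
\text{rate of }V_1&1/100&1/50&1/50&1/50&1/50\\
\text{rate of }V_2&0&0&2/105&2/101&1/50
\end{array}
\]
\end{example}

\begin{example}
Take $\mu=1$, $\lambda=2$, $\sigma^2=240$, $c=0.05$, $x=60$ and $b=240$. Then
\[
g(x,b)=\frac{e-e^{-3/2}}{e^4/60+e^{-6}/40}\approx2.74 .
\]
The policy of Lemma \ref{L1}(i) below pays $120(e^{1/2}-1)e^{-2}\approx10.54$ at time $0$. It goes bankrupt at the same moment as $\pi_b^*$ almost surely.
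\end{example}

\section{Properties of the time and probability of bankruptcy}

This section lists the lemmas needed for Theorem \ref{T3}. Their proofs are in Section 8. Here $x$ is fixed, $b\ge\max\{b_0,x\}$, and $(Y,K)$ belongs to $\pi_b^*$. The letter $C$ denotes positive constants that do not depend on $b$, on time or on the policy.

The first lemma finds the least reserve that reproduces $\tau_b$. Put
\[
k(y)=\exp\Big(-\int_y^b\frac{r\,du}{A^*(u)^2}\Big),\qquad w(y)=\int_0^y(1-k(u))\,du .
\]

\begin{lemma}\label{L1}
(i) Pay $x-w(x)$ at time $0$ and nothing afterwards, and use the retention $(A^*w')(Y_t)$. This policy has reserve $w(Y)$ and time of bankruptcy $\tau_b$.

\noindent(ii) Every policy with $\tau^\pi=\tau_b$ a.s.\ satisfies $R\ge w(Y)$.
\end{lemma}

\begin{lemma}\label{L2}
If $\lambda<2\mu$, there is a policy $\pi$, not depending on $b$, with $J(x,\pi)>0$ and $\tau^\pi\succeq\tau_b$.
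\end{lemma}

In the remaining lemmas $\lambda\ge2\mu$ and $b$ is large. Then $A^*\equiv1$ and $q_0\ge0$. Put $\phi(y)=e^{-\lambda y/\sigma^2}$. A direct calculation gives
\begin{equation}\label{phi}
\LL^a\phi-q_0\phi=\alpha(1-a)^2\phi .
\end{equation}

\begin{lemma}\label{L3}
If $\tau^\pi\succeq\tau_b$ and $T=b^2$, then
\[
\EE\big[e^{-q_0(T\wedge\tau^\pi)}\phi(R_T)\big]\le\phi(x)+Cb^2e^{-rb}.
\]
\end{lemma}

Let $\tau_\infty$ be the first zero of $X_t=x+\mu t+\sigma W_t$. We measure the risk of a policy by
\[
D^\pi(u)=\PP[\tau^\pi\le u]-\PP[\tau_\infty\le u].
\]
Put
\[
u_1=\frac{2b}\delta\le u_2=\frac{2b}\mu,\qquad I(u)=\frac{2b^2}{\sigma^2u}+\frac{\mu^2u}{2\sigma^2}.
\]
The function $I$ decreases on $(0,u_2]$, and $I(u_1)=rb-q_0u_1$. The next three lemmas estimate the risk caused by the barrier, the risk caused by one dividend, and the risk that reinsurance can postpone.

\begin{lemma}\label{L4}
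We have $D^{\pi_b^*}\ge0$. Moreover, uniformly in $u\ge u_1$,
\[
D^{\pi_b^*}(u)\ge\exp\{-I(u\wedge u_2)-o(b)\}.
\]
\end{lemma}

\begin{lemma}\label{L5}
Let $\lambda<\bar\lambda$ and fix $\beta>1$. There is a policy $\pi_1$ with $J(x,\pi_1)\ge\exp\{-\beta\gamma rb-o(b)\}$ such that $D^{\pi_1}=0$ on $[0,2]$ and
\begin{align*}
D^{\pi_1}(u)&\le C\exp\{q_0u-\beta rb\},&&u\ge0,\\
D^{\pi_1}(u)&\le C\exp\{-I(u\wedge u_2)-2(\beta-1)\mu b/\sigma^2\},&&u\ge u_1 .
\end{align*}
\end{lemma}

\begin{lemma}\label{L6}
Fix $q>q_0$. There is $c_0>0$, independent of $b$, with the following property. For $0<\eta\le e^{-qu_1-I(u_1)}$ there is a policy $\pi_2$ such that $D^{\pi_2}\le0$ on $[0,2]$ and
\[
D^{\pi_2}(u)\le-c_0\eta e^{qu}\ \ (2\le u\le u_1),\qquad
D^{\pi_2}(u)\le\eta e^{qu_1}/q\ \ (u\ge u_1).
\]
\end{lemma}

\section{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{T1}]
Lemma \ref{A1}(ii) shows that (iii) implies (ii), and (ii) clearly implies (i). By Theorem \ref{T4}, (i) implies \eqref{KKT}, which is (iii) by Lemma \ref{A1}(i).

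We now use the functions $Z$ and $G_b$ of the appendix. Suppose that (iii) holds and $b\ge b_0$. Then $G_b(0)\le0$. Since $\tau^\pi\succeq\tau$ implies $\EE e^{-c\tau^\pi}\le\EE e^{-c\tau}$, efficiency follows from \eqref{ver}.

Conversely, efficiency implies (i) and hence (iii). It remains to exclude $b<b_0$. Put $N_t=\min\{K_t,1\}$. Formula \eqref{ito}, with $H=N$, $\theta=0$, $c'=c$ and $z=Z(b-\cdot)$, gives
\[
Z(b)\,\EE[e^{-c\tau}N_\tau]=\EE\int_0^\tau e^{-ct}dN_t>0 .
\]
Use the retention $A(Y)$ and the dividends $K-\eta N$ until $\tau$. Then follow $\pi_{b_0}^*$ with the remaining reserve $\eta N_\tau$. This policy survives at least until $\tau$, and its gain over $[A,b]$ is
\[
\EE\big[e^{-c\tau}\{f(\eta N_\tau)-Z(b)\eta N_\tau\}\big].
\]
If $b<b_0$, then $f'(0)=Z(b_0)>Z(b)$, so the gain is positive for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The three cases for $b_1$ follow from Lemma \ref{A2}(i). If $b=b_0$, then $A^*=B(b-\cdot)$ on $[0,b]$ by definition. If $b_0<b\le\Delta$, both functions equal $1$ there. So (i) follows from Theorem \ref{T1}.

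Let $b>b_1$. Let $z$ and $\hat z$ be the functions $z_c$ belonging to $\pi_b^*$ and $\pi_{b_1}^*$. Since $b_1\ge\Delta$, Lemma \ref{A1}(i) gives $\Gamma_{\hat z}(0)=0$. On $[0,b_1]$ the functions $z$ and $\hat z$ solve the same linear equation. Their Wronskian $z'\hat z-z\hat z'$ equals $z'(b_1)<0$ at $b_1$, so it is negative at $0$ as well. Therefore
\[
\Gamma_z(0)/z(0)<\Gamma_{\hat z}(0)/\hat z(0)=0,
\]
and Theorem \ref{T4} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The rate of $g$ is given by Lemma \ref{A2}(iii).

\emph{Step 1: the rate of $V_1$.} Since $A^*=1$ on $[b_0,\infty)$, Lemma \ref{L1}(i) gives
\[
V_1\ge x-w(x)\ge xk(0)\ge C^{-1}e^{-rb}.
\]
Also $V_1\ge g$. This proves the required lower bound on $V_1$.

For the upper bound let $\tau^\pi=\tau_b$ and put $H=R-w(Y)$. Then $H\ge0$ by Lemma \ref{L1}, and
\[
dH=\theta\,dS-dL,\qquad\theta_t=a_t-A^*(Y_t)+(A^*k)(Y_t).
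\]
Take $z=f'=Z((b_0-\cdot)^+)$ in \eqref{ito}. By Lemma \ref{A1}(i),
\[
z\ge1,\quad z'(b)=0,\quad\LL^{A^*}z\le cz,\quad0\le\Gamma_z\le\lambda f'(0),\quad(1-A^*)\Gamma_z=0 .
\]
Hence $\theta\,\Gamma_z(Y)\le\lambda f'(0)k(Y)$. Localization and $H\ge0$ yield
\[
J(x,\pi)\le f'(0)\Big\{\int_0^xk(y)\,dy+\lambda\,\EE\int_0^{\tau_b}e^{-ct}k(Y_t)\,dt\Big\}.
\]
Let $0<\kappa<\min\{\zeta,r\}$. Then $k(y)\le e^{-\kappa(b-y)}$. It\^o's formula for $e^{-ct+\kappa Y_t}$ gives
\[
\big(c-\tfrac12\sigma^2\kappa^2-\mu\kappa\big)\,\EE\int_0^{\tau_b}e^{-ct+\kappa Y_t}dt\le e^{\kappa x},
\]
and the first factor is positive. So $V_1\le Ce^{-\kappa b}$, which proves \eqref{rate1}.

\emph{Step 2: the outer cases of \eqref{rate2}.} For $\lambda<2\mu$ use Lemma \ref{L2} and $V_2\le f$. That lemma also gives the last assertion of the theorem. For $\lambda\ge\bar\lambda$ use Theorem \ref{T2}(i). From now on $2\mu\le\lambda<\bar\lambda$.

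\emph{Step 3: the upper bound on $V_2$.} Put $p=c/\alpha$ and $\Lambda=e^{rb/(1+p)}$, and define
\[
\xi(t,y)=\Lambda e^{(c-q_0)t}\phi(y),\qquad
\Psi(t,y)=\frac{\sigma^2}{\lambda\min\{1,p\}}\,e^{-ct}(\xi^{-p}-\xi).
\]
Since $p\xi^{-p}+\xi\ge\min\{1,p\}$, we have $\Psi_y\ge e^{-ct}$. By \eqref{phi}, $(\partial_t+\LL^a)(e^{-ct}\xi)\ge0$. Also, for $a\in[0,1]$,
\[
(\partial_t+\LL^a)(e^{-ct}\xi^{-p})=c\,\{2a-1+pa^2-(1+p)\}\,e^{-ct}\xi^{-p}\le0 .
\]
So $\Psi(t,R_t)+\int_{[0,t]}e^{-cs}dL_s$, stopped at $\tau^\pi$, is a local supermartingale. It is bounded below. If $\tau^\pi\succeq\tau_b$ and $T=b^2$, Lemma \ref{L3} now gives
\begin{align*}
\EE\int_{[0,T]}e^{-ct}dL_t
&\le C\Lambda^{-p}+C\Lambda\Big(\EE\big[e^{-q_0(T\wedge\tau^\pi)}\phi(R_T)\big]-\phi(x)\Big)\\
&\le Cb^2e^{-\gamma rb},
\end{align*}
because $p/(1+p)=\gamma$. Since $\EE L_t\le x+\mu t$, the dividends after $T$ are worth at most $e^{-cT}(x+\mu T+\mu/c)$. Hence $V_2\le Cb^2e^{-\gamma rb}$.

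\emph{Step 4: the lower bound on $V_2$.} Fix $\epsilon>0$. Apply Lemmas \ref{L5} and \ref{L6} with
\[
\beta=1+4\epsilon,\qquad q=q_0+\tfrac12\epsilon r\delta,\qquad\eta=e^{-(1+2\epsilon)rb}.
\]
This is allowed, since $\eta e^{qu_1}=e^{-I(u_1)-\epsilon rb}$. Let $\pi$ choose between $\pi_1$ and $\pi_2$ by an independent fair coin at time $0$. Then $2D^\pi=D^{\pi_1}+D^{\pi_2}$.

On $[0,2]$ we have $D^\pi\le0$. On $[2,u_1]$, for large $b$,
\[
2D^\pi(u)\le e^{qu}\big\{Ce^{-(1+4\epsilon)rb}-c_0e^{-(1+2\epsilon)rb}\big\}\le0 .
\]
For $u\ge u_1$ we have $I(u\wedge u_2)\le I(u_1)$. Hence $D^\pi(u)\le Ce^{-I(u\wedge u_2)-\epsilon'b}$ for some $\epsilon'>0$ independent of $u$ and $b$. By Lemma \ref{L4}, $D^\pi\le D^{\pi_b^*}$ everywhere once $b$ is large. This says that $\tau^\pi\succeq\tau_b$. So
\[
V_2\ge\tfrac12J(x,\pi_1)\ge\exp\{-(1+4\epsilon)\gamma rb-o(b)\}.
\]
Letting $\epsilon\to0$ completes the proof.
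\end{proof}

\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{L1}]
We have $\frac12\sigma^2A^{*2}w''-\delta w'=-\delta$ and $w'(b)=0$. Hence
\begin{equation}\label{w}
dw(Y_t)=(A^*w')(Y_t)\,dS_t-\delta\,dt,\qquad t\le\tau_b .
\end{equation}
Since $0\le w'\le1$ and $w>0$ on $(0,b]$, this proves (i).

Part (ii) is the usual superhedging argument. Let $\mathcal E_t=\exp(-\frac\lambda\sigma W_t-\alpha t)$. Then $\mathcal E\int\theta\,dS$ is a martingale for every bounded $\theta$. By \eqref{w}, $\delta u\,\EE[\mathcal E_u;\tau_b>u]\le w(x)$. The process $H=R-w(Y)$ satisfies $dH=\theta\,dS-dL$ with $\theta$ bounded, and $H_u\ge-b1_{\{\tau_b>u\}}$. So for $u>t$,
\[
\mathcal E_tH_t\ge-b\,\EE\big[\mathcal E_u1_{\{\tau_b>u\}}\mid\mathcal F_t\big].
\]
The right side tends to $0$ in $L^1$ as $u\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
We use a change of time, a standard device in comparisons of ruin probabilities (cf.\ \cite{PS,BB}). By Lemma \ref{A2}(ii), $\lambda A^*\ge2\delta$. So the functions
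\[
s=\frac{\lambda A^*}{2(\lambda A^*-\delta)}\in(\tfrac12,1],\qquad
\ell=\frac{(\lambda A^*-2\delta)^2}{4(\lambda A^*-\delta)}\ge0
\]
are Lipschitz. They satisfy $\lambda sA^*-\delta-\ell=s^2(\lambda A^*-\delta)$. Take $a_t=(sA^*)(R_t)$ and $dL_t=\ell(R_t)\,dt$. The reserve has generator $s^2\LL^{A^*}$. It is therefore a slowed-down copy of the diffusion with generator $\LL^{A^*}$ and no barrier. By the comparison theorem, that diffusion reaches $0$ no earlier than $Y$ when both are driven by $W$. Hence $\tau^\pi\succeq\tau_b$. Finally $J(x,\pi)>0$, because $\ell>0$ on $[b_0,\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
By \eqref{phi}, $e^{-q_0(t\wedge\tau^\pi)}\phi(R_t)$ is a bounded submartingale under every policy. Under $\pi_b^*$,
\begin{equation}\label{bar}
\EE\big[e^{-q_0(t\wedge\tau_b)}\phi(Y_t)\big]=\phi(x)+\frac\lambda{\sigma^2}\phi(b)\,\EE\int_0^te^{-q_0s}dK_s .
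\end{equation}

First let $\lambda>2\mu$, and put $\kappa=(\lambda-2\mu)/\sigma^2$. Then $\frac12\sigma^2\kappa^2+\mu\kappa=q_0$. It\^o's formula for $e^{-q_0t+\kappa Y_t}$ gives $\kappa e^{\kappa b}\,\EE\int_0^\infty e^{-q_0s}dK_s\le e^{\kappa x}$. Since $\kappa+\lambda/\sigma^2=r$, the expectation in the lemma is at most
\[
\EE e^{-q_0\tau^\pi}\le\EE e^{-q_0\tau_b}\le\phi(x)+Ce^{-rb}.
\]

Now let $\lambda=2\mu$, so that $q_0=0$ and $\phi(b)=e^{-rb}$. For $T\le t\le2T$ put
\[
e_t=e^{-\alpha(2T-t)/6},\qquad\Theta(t,y)=\phi(y)-e_t\phi(y)^{1/2}.
\]
For each $t$, the set $\{y\ge0:\Theta(t,y)\ge0\}$ is an interval containing $0$. On it $\Theta_y<0$, and
\begin{align*}
(\partial_t+\LL^a)\Theta
&=\alpha(1-a)^2\phi-\alpha e_t\phi^{1/2}\big(\tfrac14a^2-a+\tfrac23\big)\\
&\ge\tfrac34\alpha e_t\phi^{1/2}\big(a-\tfrac23\big)^2\ge0 .
\end{align*}
So $\Theta(t,R_t)$ is a submartingale from time $T$ until the first moment when $R=0$ or $\Theta\le0$. That moment is at most $2T$, since $\Theta(2T,\cdot)\le0$. At that moment $\Theta\le1_{\{\tau^\pi\le2T\}}$. Therefore
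\[
\EE\phi(R_T)-e^{-\alpha T/6}\le\PP[\tau^\pi\le2T]\le\PP[\tau_b\le2T]\le\EE\phi(Y_{2T}).
\]
The lemma follows from \eqref{bar} and $\EE K_{2T}\le x+2\mu T$.
\end{proof}

In the next two proofs we use the Brownian bridge formula
\begin{equation}\label{bridge}
\PP[\tau_\infty>t\mid X_t=y]=1-e^{-2xy/(\sigma^2t)},\qquad y>0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{L4}]
Up to $\tau_b$ we have $Y_t=X_t-(\max_{s\le t}X_s-b)^+$. So $\tau_b\le\tau_\infty$ and
\[
D^{\pi_b^*}(u)\ge\PP[\tau_b\le u,\ \tau_\infty=\infty].
\]
The right side is nondecreasing in $u$, so it suffices to bound it for $u\in[u_1,u_2]$.

The event on the right occurs if three things happen in turn. First, $X$ reaches $b+1$ by time $u/2$ without hitting $0$. Next, it falls to $1$ within a further time $u/2$. After that, it never hits $0$. By the strong Markov property, \eqref{bridge} and $u/2\le b/\mu$, this has probability at least
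\[
(1-e^{-2\mu x/\sigma^2})\;\PP[X_{u/2}\ge b+1]\;\PP[X_{u/2}\le x-b]\;(1-e^{-2\mu/\sigma^2}).
\]
By Gaussian tail estimates the logarithm of this product is, uniformly on $[u_1,u_2]$,
\[
-\frac{(b-\mu u/2)^2+(b+\mu u/2)^2}{\sigma^2u}-o(b)=-I(u)-o(b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
Put
\[
t_1=\frac{\beta rb\,\alpha}{(\alpha+c)^2},\qquad v_0=\mu+\frac{\lambda c}\alpha,\qquad
\Omega_1=\{\tau_\infty>t_1,\ X_{t_1}\ge x+v_0t_1\}.
\]
The policy $\pi_1$ buys no reinsurance. It pays a single dividend of size $1$, at time $t_1$ on the event $\Omega_1$. For large $b$ we have $t_1>2$ and $v_0t_1>1$, so this is a policy and $D^{\pi_1}=0$ on $[0,2]$. By \eqref{bridge}, $\PP[\Omega_1]\ge\exp\{-c^2t_1/\alpha-o(b)\}$. Since $(c+c^2/\alpha)t_1=\beta\gamma rb$, the bound on $J$ follows.

Let $\rho$ be the first time after $t_1$ that $X=1$. Then $D^{\pi_1}(u)\le\PP[\Omega_1,\ \rho\le u]$, and we may assume $u\ge t_1$. For $\nu\in[\mu,\delta]$, let $\PP^\nu$ be the measure on $\mathcal F_u$ under which $X$ has drift $-\nu$. On $\{\rho\le u\}$, the density of $\PP$ with respect to $\PP^\nu$ at time $\rho$ is
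\[
\exp\Big\{\frac{(\mu+\nu)(1-x)}{\sigma^2}+\frac{\nu^2-\mu^2}{2\sigma^2}\rho\Big\}.
\]
Bounding $\PP^\nu[\Omega_1]$ by a Gaussian tail, we get
\[
D^{\pi_1}(u)\le e^{\lambda/\sigma^2}\exp\Big\{\frac{\nu^2-\mu^2}{2\sigma^2}u-\frac{(v_0+\nu)^2t_1}{2\sigma^2}\Big\}.
\]
Since $c>q_0$, we have $v_0>\delta$. So $(v_0+\nu)^2/\nu$ decreases on $[\mu,\delta]$. Also $(v_0+\delta)^2t_1/(2\sigma^2)=\beta rb$. Hence
\[
D^{\pi_1}(u)\le C\exp\Big\{\frac{\nu^2-\mu^2}{2\sigma^2}u-\frac{2\beta b\nu}{\sigma^2}\Big\}.
\]
The choice $\nu=\delta$ gives the first estimate. For $u\ge u_1$ choose $\nu=2b/(u\wedge u_2)$. The exponent then equals $-I(u\wedge u_2)-2(\beta-1)b\nu/\sigma^2$, which gives the second estimate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L6}]
Put $y=x/2$. Under a constant retention $a>\delta/\lambda$ and no dividends, the time needed to lose the amount $y$ has the defective density
\[
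p_a(t)=\frac{y}{\sigma a\sqrt{2\pi t^3}}\exp\Big\{-\frac{(y+(\lambda a-\delta)t)^2}{2\sigma^2a^2t}\Big\}.
\]
Its Laplace transform at $q$ is $e^{-\chi_ay}$, where $\chi_a$ is the positive root of
\[
\tfrac12\sigma^2a^2\chi^2-(\lambda a-\delta)\chi=q .
\]
Since $q>q_0$, we have $\chi_1>\lambda/\sigma^2$. So the left side has a positive $a$-derivative at $(a,\chi)=(1,\chi_1)$. We can therefore fix $a\in(\delta/\lambda,1)$ with $\chi_a>\chi_1$. Put
\[
d(t)=\int_0^t(p_a(s)-p_1(s))\,ds,\qquad\Phi(t)=\int_0^te^{-qs}d(s)\,ds .
\]
Then $q\Phi(\infty)=e^{-\chi_ay}-e^{-\chi_1y}<0$. Moreover
\[
\log\frac{p_a(t)}{p_1(t)}=\text{const}-\frac{y^2(a^{-2}-1)}{2\sigma^2t}+\frac{\mu^2-(\lambda-\delta/a)^2}{2\sigma^2}\,t
\]
increases strictly from $-\infty$. So $d$ is negative at first and changes sign at most once. Thus $\Phi$ first decreases strictly and then possibly increases to $\Phi(\infty)<0$. It follows that $\Phi<0$ on $(0,\infty)$, and that $\Phi\le-c_0$ on $[1,\infty)$ for some $c_0>0$.

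The policy $\pi_2$ pays no dividends. It keeps the retention $1$ until the first time $\rho$ that $X=y$. This time has density $p_1$. If $\rho\in[1,u_1]$, the policy switches permanently to the retention $a$ with probability $\eta e^{q\rho}/p_1(\rho)$. In all other cases it keeps the retention $1$. The switching probability is at most
\[
Cu_1^{3/2}\exp\Big\{-I(u_1)+\frac{\mu^2u_1}{2\sigma^2}\Big\}=Cu_1^{3/2}e^{-\delta b/\sigma^2},
\]
which is less than $1$ for large $b$. We have $D^{\pi_2}=0$ on $[0,1]$. For $u\ge1$ the strong Markov property gives
\[
D^{\pi_2}(u)=\eta\int_1^{u\wedge u_1}e^{qs}d(u-s)\,ds .
\]
For $u\le u_1$ this equals $\eta e^{qu}\Phi(u-1)$. For every $u$ it is at most $\eta e^{qu_1}/q$, because $d\le1$.
\end{proof}

\section{Appendix}

This appendix solves the dividend problem with a terminal value, in the form needed above. The method and the verification argument are standard; see \cite{TZ,Ta,LYo,YYW}.

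Put $\hat a(v)=\lambda/\max\{\lambda,\sigma^2v\}$. Let $v$ be the unique solution of
\begin{equation}\label{ric}
\tfrac12\sigma^2a^2(v'+v^2)-(\lambda a-\delta)v=c,\qquad v(0)=0,
\end{equation}
with $a=\hat a(v)$. While $v\le\lambda/\sigma^2$ the equation reads $v'=(v+\zeta)(\bar\lambda/\sigma^2-v)$. So $v$ increases, and it reaches $\lambda/\sigma^2$ at the point $\Delta$ of \eqref{Delta}, or never if $\lambda\ge\bar\lambda$. After that point the equation reads $\alpha v'=v^2(\alpha+c-\delta v)$, and $v$ increases to $(\alpha+c)/\delta$. Substitution shows that $\hat a(v)$ is the function $B$ of \eqref{B}. Define
\[
Z(u)=\exp\int_0^uv(s)\,ds,\qquad G_b(y)=\frac\mu c+\int_b^yZ((b-s)^+)\,ds .
\]
The function $Z$ increases strictly. As $b$ grows, $G_b(0)$ decreases strictly from $\mu/c$ to $-\infty$. Let $b_0$ be its zero.

\begin{LA}\label{A1}
(i) A barrier policy $[A,b]$ satisfies \eqref{KKT} if and only if $A=B(b-\cdot)$. In that case $z_c=Z(b-\cdot)$, and $\Gamma(y)=0$ whenever $b-y\ge\Delta$.

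\noindent(ii) For every $b>0$ and every policy $\pi$,
\begin{equation}\label{ver}
J(x,\pi)+G_b(0)\,\EE e^{-c\tau^\pi}\le G_b(x).
\end{equation}
Equality holds for $\pi=[B(b-\cdot),b]$ and $x\le b$.
\end{LA}

\begin{proof}
(i) The function $\tilde v(u)=-(z_c'/z_c)(b-u)$ solves \eqref{ric} with $a=A(b-u)$. Also
\[
\Gamma(b-u)=z_c(b-u)\{\lambda-\sigma^2A(b-u)\tilde v(u)\}.
\]
So \eqref{KKT} says exactly that $A(b-u)=\hat a(\tilde v(u))$. If this holds, then $\tilde v=v$ by uniqueness, and $A=B(b-\cdot)$. Conversely, let $A=B(b-\cdot)$. Then $\tilde v$ and $v$ both solve \eqref{ric} with $a=B(u)$. So they coincide, and \eqref{KKT} holds. The remaining claims follow from $\tilde v=v$.

(ii) Let $A=B(b-\cdot)$. The function $G_b$ is concave and $C^2$, with $G_b'\ge1$, and $G_b'=z_c$ on $[0,b]$. On that interval the Lipschitz function $\LL^AG_b-cG_b$ vanishes at $b$. Its derivative is $A'\Gamma$, which is $0$ a.e. So it vanishes identically.

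The map $a\mapsto\LL^aG_b(y)$ is concave, with derivative $\Gamma(y)$ at $a=A(y)$. By \eqref{KKT} its maximum over $[0,1]$ is attained at $A(y)$. For $y>b$ we have $\LL^aG_b\le\mu\le cG_b$. Thus $\LL^aG_b\le cG_b$ everywhere. It\^o's formula and $G_b\ge G_b(0)$ now give \eqref{ver}. For the stated policy the reserve is bounded and the same calculation gives equality.
\end{proof}

In particular $f=G_{b_0}$ is the unconstrained value function, and $[A^*,b_0]$ is optimal (after any initial excess over $b_0$ has been paid out).

\begin{LA}\label{A2}
(i) $\Delta-b_0$ has the sign of $\lambda-2\mu$. In particular $A^*\equiv1$ if $\lambda\ge2\mu$.

\noindent(ii) If $\lambda<2\mu$, then $\lambda A^*\ge2\delta$.

\noindent(iii) For $b\ge b_0$, the policy of \cite{LY} with dividend level $b$ is $[A^*,b]$. For fixed $x>0$, $e^{\zeta b}g(x,b)$ has a finite positive limit as $b\to\infty$.
\end{LA}

\begin{proof}
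(i) If $\Delta=\infty$, then $\lambda\ge\bar\lambda>2\mu$. Otherwise $cG_\Delta(0)=\LL^1G_\Delta(0)=(\mu-\lambda/2)Z(\Delta)$, and $G_b(0)$ decreases strictly in $b$.

(ii) Where $A^*=1$, this is the assumption. Where $A^*<1$, we have $\sigma^2A^*f''=-\lambda f'$, so $0\le cf=(\lambda A^*/2-\delta)f'$.

(iii) Let $\bar f=f$ on $[0,b_0]$, and continue it as a solution of $\LL^1\bar f=c\bar f$. Then
\[
\bar f'(b_0+s)=\frac{\bar\lambda e^{\zeta s}+\sigma^2\zeta e^{-\bar\lambda s/\sigma^2}}{\bar\lambda+\sigma^2\zeta},\qquad s\ge0 .
\]
So $\bar f$ is increasing and convex beyond $b_0$, and there $\LL^a\bar f$ is largest at $a=1$. Hence $G=\bar f/\bar f'(b)$ solves
\[
\max_{0\le a\le1}\LL^aG=cG\ \text{ on }[0,b],\qquad G(0)=0,\qquad G'(b)=1,
\]
with maximizer $A^*$. This is the equation that defines the policy in \cite[Lemma A.2]{LY}. By It\^o's formula, $g(x,b)=\bar f(x)/\bar f'(b)$ for $x\le b$, and the limit follows.
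\end{proof}

\end{document}
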